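\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bin}[1]{\lfloor #1\rfloor_\gamma}

\title{A Short Regret Proof for Q-Learning in Continuous-Time\\
Episodic MDPs with Poisson Decision Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When decisions arrive at Poisson times and the environment is Lipschitz in time,
a learner can divide time into bins and run optimistic Q-learning. The main
theorem of Guo, Iverson, Wijetunga and Chang states that this algorithm, with a
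tuned bin width, has regret $\tO(H^{8/3}(SAL/\lambda)^{1/3}T^{2/3})$ up to
lower-order terms in $T$. We give a short, self-contained proof for the same
algorithm and bonus, with the same dependence on every parameter. A telescoping
sum replaces the usual error-propagation argument, so that only an approximate
lower bound on the estimates is needed. The proof also closes a gap in the
original treatment of discretization. We obtain the theorem's intermediate
three-term bound on fine grids, which include the tuned grid for large $T$, and
we show that this bound is false if no restriction is imposed.
\end{abstract}

\section{Introduction}

In event-driven systems, a controller acts at random times while its environment
changes continuously. \citet{guo2026} model this by an episodic Markov decision
process (MDP) with $S$ states, $A$ actions and $H$ decisions in each of $T$
episodes. Decisions follow a Poisson clock of rate $\lambda$, and rewards and
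transitions are $L$-Lipschitz in time. Their main result, Theorem~2 of that
paper, concerns Q-learning on $K$ time bins of width $\gamma$. It first asserts
the regret bound
\begin{equation}\label{eq:three}
R_T\le\tO\Big(H^2KSA+\sqrt{H^5KSAT}+H(H+1)LT\gamma\Big).
\end{equation}
It concludes that the width
\begin{equation}\label{eq:tuned}
\gamma=\Theta\bigg(\Big(\frac{H^4SA}{\lambda(H+1)^2L^2T}\Big)^{1/3}\bigg)
\end{equation}
gives, up to lower-order terms in $T$,
\begin{equation}\label{eq:rate}
R_T\le\tO\Big(H^{7/3}(H+1)^{1/3}(SA)^{1/3}L^{1/3}\lambda^{-1/3}T^{2/3}\Big).
\end{equation}

The original argument follows \citet{jin2018}. It bounds the estimation error
from both sides, introduces two sequences of value errors, and regroups a double
sum over past visits. It relies on a three-part lemma about the learning-rate
weights.

That argument also has a gap. The proof of Lemma~4 of \citet{guo2026} bounds the
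variation of a Bellman backup across a bin by $L\gamma$. This overlooks both the
size of the value function and its dependence on time. Accounting for them gives
$H^2L\gamma$. The standard analysis of aggregated Q-learning \citep{dong2019}
then calls for a larger bonus and yields $H^3LT\gamma$ in \eqref{eq:three}, which
does not imply \eqref{eq:rate}. Appendix~\ref{app:related} discusses earlier work
and what we take from it.

\paragraph{Our Contributions}
First, we simplify the analysis of Q-learning. Summing the update rule gives a
single recursion that compares the estimates with the rewards actually collected.
There is no upper confidence bound on the estimation error, no second error
sequence and no regrouping. An error $\varepsilon$ in optimism costs only
$\cO(\varepsilon)$ per episode.

Second, we prove \eqref{eq:rate} in full (Theorem~\ref{thm:main}). Since we need
only a lower bound on the estimates, discretization can be handled by the fact
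that a convex function lies below its chords. The only result we import is the
Azuma--Hoeffding inequality.

Finally, we examine the intermediate bound \eqref{eq:three}. We prove it as
written when $\lambda\gamma\le T^{-1/4}$. For other widths we prove it with an
extra factor $H$ in the last term. Some qualification is unavoidable:
Theorem~\ref{thm:lower} shows that \eqref{eq:three} can fail by a polynomial
factor. This example plays no part in the proof of Theorem~\ref{thm:main}. We do
not revisit the UCRL, fixed-time-budget or minimax results of \citet{guo2026}.

\section{Preliminary and Problem Statement}

An episode begins in a fixed state $x_0$ at time $h_0=0$ and has steps
$n=0,\dots,H-1$. Playing $a$ in state $x$ at time $h$ earns $r_h(x,a)\in[0,1]$.
The next step takes place in state $x'\sim P_h(\cdot\mid x,a)$ at time $h+\tau$,
where $\tau\sim\mathrm{Exp}(\lambda)$ is drawn independently.

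\begin{assumption}\label{ass:lip}
For all $x,a$ and all $h,h'\ge0$, both $|r_h(x,a)-r_{h'}(x,a)|$ and
$\|P_h(\cdot\mid x,a)-P_{h'}(\cdot\mid x,a)\|_1$ are at most $L|h-h'|$.
\end{assumption}

\paragraph{Bellman Equations.}
Write $(P_hv)(x,a)=\sum_{x'}P_h(x'\mid x,a)v(x')$. The optimal values at step $n$
and time $h$ lie in $[0,H-n]$. They satisfy $V^\star_{H,h}=0$ and
\[
W_{n,h}=\E\,V^\star_{n+1,h+\tau},\qquad
Q^\star_{n,h}=r_h+P_hW_{n,h},\qquad
V^\star_{n,h}(x)=\max_aQ^\star_{n,h}(x,a).
\]
If $\pi_t$ is the policy of episode $t$ and $V^{\pi_t}$ is its value, the regret
is
\[
R_T=\sum_{t=1}^T\big(V^\star_{0,0}(x_0)-V^{\pi_t}_{0,0}(x_0)\big).
\]

\paragraph{Concentration.}
Let $X_1,\dots,X_s\in[-H,H]$ each have nonpositive mean given their predecessors,
and let $w\in[0,\infty)^s$ be deterministic. The Azuma--Hoeffding inequality
\citep{azuma1967} states that, for $u>0$,
\begin{equation}\label{eq:azuma}
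\Pr\Big(\sum_iw_iX_i>uH\|w\|_2\Big)\le e^{-u^2/2}.
\end{equation}

\section{Main Algorithm and Results}

The analysis has three steps.
\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item \textbf{Summing the updates.} A telescoping sum reduces the regret bound to
a lower bound on the estimates.
\item \textbf{Rounding time.} Evaluated at the left endpoints of the bins,
$Q^\star$ nearly satisfies one side of the binned Bellman equation.
\item \textbf{Approximate optimism.} Concentration and backward induction turn
this inequality into the required lower bound.
\end{enumerate}

\subsection{Q-learning Approach}

We name the bin $[k,k+\gamma)$ by its left endpoint
$k\in\{0,\gamma,2\gamma,\dots\}$, and write $\bin{h}$ for the bin containing $h$.
A \emph{cell} is a tuple $z=(n,k,x,a)$. Put
\[
K=\Big\lceil\frac{H}{\lambda\gamma}\log\frac{HT}{\delta}\Big\rceil,\qquad
\iota=\log\frac{SAKT}{\delta},\qquad \theta=\lambda\gamma .
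\]
The grid is \emph{fine} if $\theta\le T^{-1/4}$ and \emph{coarse} otherwise.

Algorithm~\ref{alg:q} is Algorithm~2 of \citet{guo2026}.\footnote{Their displayed
update has $V_{n,k'}$ where their analysis uses $V_{n+1,k'}$. We follow the
analysis.} Their table has only the first $K$ bins. We continue the grid past
these so that every run is defined. With probability at least $1-\delta$, the
extra bins are never used.

\begin{algorithm}[ht]
\caption{Binned Q-learning with a Hoeffding bonus \citep{guo2026}}\label{alg:q}
\begin{algorithmic}[1]
\State Start with $Q_{n,k}(x,a)=H$ in every cell.
\State Throughout, let $V_{n,k}(x)=\min\{H,\max_aQ_{n,k}(x,a)\}$ for $n<H$, and
$V_{H,k}=0$.
\For{each episode $t=1,\dots,T$ and each step $n=0,\dots,H-1$}
\State In state $x$ at time $h$, set $k=\bin{h}$ and play
$a\in\arg\max_{a'}Q_{n,k}(x,a')$.
\State Observe the reward, the next state $x'$ and the next bin $k'$.
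\State If this is visit number $s$ to $(n,k,x,a)$, set
$\alpha_s=\frac{H+1}{H+s}$ and $b_s=c\sqrt{H^3\iota/s}+L\gamma$.
\State $Q_{n,k}(x,a)\gets(1-\alpha_s)Q_{n,k}(x,a)
+\alpha_s\big[r_h(x,a)+V_{n+1,k'}(x')+b_s\big]$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call the bracket in the update its \emph{target}. Let $Q^t,V^t$ be the tables
after $t-1$ episodes. Ties are broken by a fixed rule, so $\pi_t$ is the greedy
policy for $Q^t$.

\begin{theorem}[Q-learning regret]\label{thm:main}
Take $c=6$. For every $\gamma>0$ and $\delta\in(0,1)$, with probability at least
$1-4\delta$, Algorithm~\ref{alg:q} satisfies
\begin{equation}\label{eq:main}
R_T\le\cO\Big(H^2KSA+\sqrt{H^5KSAT\iota}+\rho H^2LT\gamma\Big),
\end{equation}
where $\rho=1$ on a fine grid, $\rho=H$ on a coarse grid, and the implied
constant is absolute. With the width \eqref{eq:tuned}, the bound \eqref{eq:rate}
holds up to lower-order terms in $T$.
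\end{theorem}

Appendix~\ref{app:proofs} contains the complete proof, including that of the
three lemmas below.

\paragraph{Proof Sketch.}
Step~1 concerns the successive values of one cell and involves no probability.

\begin{lemma}[one cell]\label{lem:cell}
Let $q_0=H$ and $q_i=(1-\alpha_i)q_{i-1}+\alpha_iy_i$, where $y_i\ge0$. For every
$s\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $q_s=\sum_{i\le s}w_iy_i$, where $w$ is a probability vector that depends
only on $s$ and $H$, and $\|w\|_2^2\le2H/s$;
\item $\sum_{i\le s}q_{i-1}\le H+\sum_{i\le s}\big[(1+\frac1H)y_i-\frac1Hq_s\big]$.
\end{enumerate}
\end{lemma}

The final estimate $q_s$ enters (b) with coefficient $-1/H$. A lower bound on it
is therefore enough, and an error $\varepsilon$ in that bound costs
$\varepsilon/H$ per step. We can afford $\varepsilon$ of order $H^2L\gamma$.

For Step~2, fix a cell $(n,k,x,a)$. A visit at time $h\in[k,k+\gamma)$ has an
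\emph{ideal target} $Z\in[0,H]$ and a \emph{deficit} $\Delta(h)$, defined by
\[
Z=r_h(x,a)+V^\star_{n+1,\bin{h+\tau}}(x'),\qquad
\Delta(h)=Q^\star_{n,k}(x,a)-\E[Z\mid h].
\]
Let $\nu_k$ be the law on the bin with density proportional to $e^{-\lambda h}$.
It describes where the clock lands when it enters the bin from the left.

\begin{lemma}[rounding]\label{lem:round}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $Q^\star_{n,h}$ is $H^2L$-Lipschitz in $h$, and $\Delta(h)\le2H^2L\gamma$.
\item Suppose $\theta\le1$, and put $\eta=4HL\gamma+2H\theta^2$. Then
$\E_{h\sim\nu_k}\Delta(h)\le\eta$, and $\Delta(h)\le\eta+H\theta$ throughout the
bin.
\end{enumerate}
\end{lemma}

A visit has law $\nu_k$ unless the previous decision fell in the same bin. On a
fine grid these exceptions are so rare that the bonus covers them. This gives
Step~3.

\begin{lemma}[approximate optimism]\label{lem:opt}
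Let $T\ge3H$ and $c=6$. With probability at least $1-3\delta$, only the first $K$
bins are visited, and
\[
Q^t_{n,\bin{h}}(x,a)\ge Q^\star_{n,h}(x,a)-\varepsilon
\qquad\text{for all $t\le T+1$ and all $n,h,x,a$},
\]
where $\varepsilon=7\rho H^2L\gamma+2H^2/\sqrt T$.
\end{lemma}

\subsection{Lower bound for coarse grids}

The next result shows that $\rho$ cannot be removed from \eqref{eq:main}, whatever
constant is used in the bonus.

\begin{theorem}[Failure of the unrestricted three-term bound]\label{thm:lower}
Fix $c>0$. There are instances indexed by $m\to\infty$, with $\lambda=1$,
$\gamma=m$, $\delta\to0$, and $H,S,A,T,1/L,1/\delta$ bounded by powers of $m$,
that have the following property. The right side of \eqref{eq:three} is
$\tO(m^{125})$, but Algorithm~\ref{alg:q} has $R_T=\Omega(m^{126})$ with
probability tending to one.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Q-learning treats the sequence
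of bins as a Markov chain. On a coarse grid that chain diffuses faster than the
true clock, and the learner overvalues an action that profits from fluctuations
in time.

\begin{remark}
These instances also satisfy \eqref{eq:tuned}. Thus the lower-order terms
accompanying \eqref{eq:rate} must include more than $H^2KSA$. Our proof adds one
term, which is independent of $T$.
\end{remark}

\section{Conclusion}

The $T^{2/3}$ guarantee for binned Q-learning, with its stated dependence on
$H,S,A,L$ and $\lambda$, follows from a telescoping sum and a one-sided rounding
inequality. The unrestricted three-term bound fails on coarse grids. We have not
determined the exact range of widths on which it holds, or the best factor $\rho$
outside that range.

\begin{thebibliography}{9}
\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

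\bibitem[Dong et~al.(2019)]{dong2019}
S.~Dong, B.~Van~Roy, and Z.~Zhou. Provably efficient reinforcement learning with
aggregated states. arXiv:1912.06366, 2019.

\bibitem[Guo et~al.(2026)]{guo2026}
K.~Guo, V.~Iverson, S.~Wijetunga, and W.~Chang. Provably efficient reinforcement
learning in continuous-time episodic MDPs with Poisson decision epochs.
In \emph{UAI}, 2026. arXiv:2609.23127.

\bibitem[Jin et~al.(2018)]{jin2018}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan. Is Q-learning provably
efficient? In \emph{NeurIPS}, 2018. arXiv:1807.03765.

\bibitem[Lovejoy(1991)]{lovejoy1991}
W.~S. Lovejoy. Computationally feasible bounds for partially observed Markov
decision processes. \emph{Operations Research}, 39(1):162--175, 1991.

\bibitem[Sinclair et~al.(2019)]{sinclair2019}
S.~R. Sinclair, S.~Banerjee, and C.~L. Yu. Adaptive discretization for episodic
reinforcement learning in metric spaces. arXiv:1910.08151, 2019.

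\bibitem[Song and Sun(2019)]{song2019}
Z.~Song and W.~Sun. Efficient model-free reinforcement learning in metric spaces.
arXiv:1905.00475, 2019.

\bibitem[Van~Roy(2006)]{vanroy2006}
B.~Van~Roy. Performance loss bounds for approximate value iteration with state
aggregation. \emph{Mathematics of Operations Research}, 31(2):234--244, 2006.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Optimistic Q-learning.}
The model, the algorithm and the rate \eqref{eq:rate} are due to \citet{guo2026}.
The learning rate, the proof of optimism by weighted concentration and backward
induction, and the use of $(1+1/H)^H\le e$ come from \citet{jin2018}. Our
Lemma~\ref{lem:cell}(a) is their Lemma~4.1(b). Our Lemma~\ref{lem:cell}(b) is a
finite-sum counterpart of their Lemma~4.1(c). It keeps the boundary term
$-sq_s/H$, which lets us compare estimates directly with realized returns.

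\paragraph{Aggregation and Metric Spaces.}
The closest general result is that of \citet{dong2019}. If $Q^\star$ varies by at
most $\epsilon$ on each cell, they add $\epsilon$ to the bonus and pay
$\cO(\epsilon HT)$ in regret. \citet{song2019} and \citet{sinclair2019} treat
Lipschitz $Q^\star$ with fixed nets and adaptive partitions, respectively. These
bounds depend on the worst variation inside a cell. Lemma~\ref{lem:round} saves a
factor $H$ by using the law of the time inside a bin. The importance of the
sampling law inside an aggregate state was shown by \citet{vanroy2006}.

\paragraph{Convexity and Interpolation.}
Bounding a convex value function by its interpolant on a grid is a classical
device; see \citet{lovejoy1991} for partially observed MDPs. We apply it one bin
at a time, where $V^\star$ is nearly convex. The clock's random position in the
bin supplies the interpolation weights.

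\section{Q-Learning Proofs (Theorem~\ref{thm:main})}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Since $\alpha_1=1$, the value $q_s$ is a convex combination of $y_1,\dots,y_s$.
Since $(1-\alpha_s)\alpha_{s-1}\le\alpha_s$, induction shows that every weight is
at most $\alpha_s\le2H/s$. This gives (a).

For (b), multiply the $i$th update by $H+i$:
\[
Hq_i+iq_i-(i-1)q_{i-1}=(H+1)y_i .
\]
Summing gives $H\sum_{i\le s}q_i+sq_s=(H+1)\sum_{i\le s}y_i$. Divide by $H$ and
use $\sum_{i\le s}q_{i-1}\le H+\sum_{i\le s}q_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $v$ takes values in $[0,H-1]$, Assumption~\ref{ass:lip} gives
\begin{equation}\label{eq:freeze}
|(r_h+P_hv)-(r_{h'}+P_{h'}v)|\le HL|h-h'| .
\end{equation}
Averages and maxima preserve Lipschitz bounds. By backward induction,
$Q^\star_{n,h}$ and $V^\star_{n,h}$ are therefore $(H-n)HL$-Lipschitz in $h$.
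Hence
$\E[Z\mid h]\ge Q^\star_{n,h}(x,a)-H^2L\gamma\ge Q^\star_{n,k}(x,a)-2H^2L\gamma$,
which proves (a).

For (b), differentiate
$W_{n,h}=\int_h^\infty\lambda e^{-\lambda(u-h)}V^\star_{n+1,u}\,du$ to get
\[
\partial_hW_{n,h}=\lambda(W_{n,h}-V^\star_{n+1,h}).
\]
At every step, then, $W$ is $\lambda H$-Lipschitz. So $V^\star$ is
$H(L+\lambda)$-Lipschitz by \eqref{eq:freeze}, and $\partial_hW$ is
$\lambda H(L+2\lambda)$-Lipschitz.

Consider $V^\star_{n,h}=\max_a(r_h+P_hW_{n,h})$ on a closed bin. Freeze $r$ and
$P$ at the left endpoint, and replace $W$ by its chord. This changes the function
by at most $HL\gamma+\lambda H(L+2\lambda)\gamma^2/8$. The result is a maximum of
affine functions, so it is convex. Thus $V^\star$ exceeds its own chord by at most
twice this error. If $U$ is uniform on $[0,\gamma)$, the chord of a function $v$
has value $\E\,v(\bin{h+U})$ at $h$. Consequently, for all $n\le H$ and $h\ge0$,
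\begin{equation}\label{eq:chord}
V^\star_{n,h}\le\E\,V^\star_{n,\bin{h+U}}+3HL\gamma+H\theta^2 .
\end{equation}

For $h$ in bin $k$, put
$G(h)=\big(r_k+P_k\,\E\,V^\star_{n+1,\bin{h+\tau}}\big)(x,a)$. Apply
\eqref{eq:chord} at step $n+1$ and time $k+\tau$ to get
$Q^\star_{n,k}(x,a)\le\E\,G(k+U)+3HL\gamma+H\theta^2$. Also
$\E[Z\mid h]\ge G(h)-HL\gamma$ by \eqref{eq:freeze}. Hence
\begin{equation}\label{eq:deficit}
\Delta(h)\le\E\,G(k+U)-G(h)+4HL\gamma+H\theta^2 .
\end{equation}
The next jump stays in the bin with probability at most $\theta$. Given that it
leaves, its destination has a law independent of $h$, by memorylessness. So $G$
varies by at most $H\theta$ on the bin, and the pointwise bound follows.

Finally, the density of $\nu_k$ is at least $e^{-\theta}\ge1-\theta$ times the
uniform density. The two laws are thus within total variation distance $\theta$,
and their means of $G$ differ by at most $H\theta^2$. Averaging
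\eqref{eq:deficit} over $\nu_k$ completes the proof.
\end{proof}

Write $h_n^t,x_n^t,a_n^t,r_n^t$ and $z_n^t$ for the time, state, action, reward
and cell at step $n$ of episode $t$.

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Each of the $HT$ holding times exceeds $\lambda^{-1}\log(HT/\delta)$ with
probability $\delta/(HT)$. So only the first $K$ bins are visited, except with
probability $\delta$. Since $T\ge3H$, we have $\iota\ge1$ and
$HKSAT\,e^{-2\iota}\le\delta$. This pays for each of the two union bounds below.

\paragraph{Bias.}
Fix $n$. Let $\mathcal F_t$ be generated by the episodes before $t$, the cell
$z_n^t=(n,k,x,a)$, and, if $n\ge1$, the time $h_{n-1}^t$. If the grid is fine and
$n\ge1$, put $\eta_n=\eta$ and call the visit \emph{stale} when $h_{n-1}^t>k$. At
a visit that is not stale, $h_n^t$ has law $\nu_k$ given $\mathcal F_t$. Indeed,
the state is drawn independently of the holding time, and the action depends on
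$h_n^t$ only through its bin. If the grid is coarse or $n=0$, put
$\eta_n=2H^2L\gamma$ and call no visit stale. In all cases,
Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:bias}
\E[Z\mid\mathcal F_t]\ge Q^\star_{n,k}(x,a)-\eta_n-H\theta\,\mathbf 1\{\text{stale}\}.
\end{equation}

\paragraph{Stale visits.}
Given the past, a jump lands in a specified bin with probability at most
$\theta$. A stale visit to $(n,k)$ requires two consecutive such jumps. The number
$Y$ of these visits is therefore binomial with mean at most $T\theta^2$, so
$\E\,e^Y\le e^{2T\theta^2}$. By Markov's inequality, $Y\le2T\theta^2+2\iota$ for
all $n$ and the first $K$ bins, except with probability $\delta$. Stale visits
occur only when $T\theta^4\le1$, so on this event
$\theta^2Y\le2+2\iota\le4\iota$.

\paragraph{Noise.}
Fix a cell in the first $K$ bins and $s\le T$, and take $w$ from
Lemma~\ref{lem:cell}(a). Let $Z_i$ be the ideal target at the $i$th visit. Let
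$X_i$ be its conditional mean in \eqref{eq:bias} minus $Z_i$, or zero if that
visit never occurs. The visits are stopping times for $(\mathcal F_t)$, so the
$X_i$ are martingale differences. By \eqref{eq:azuma}, except with probability
$\delta$, we have $\sum_iw_iX_i\le2H\sqrt\iota\,\|w\|_2$ for all these cells and
all $s$. By Cauchy--Schwarz,
\[
H\theta\sum_{i\text{ stale}}w_i\le H\theta\sqrt Y\,\|w\|_2\le2H\sqrt\iota\,\|w\|_2 .
\]
The two errors total at most
$4H\sqrt{2H\iota/s}\le b_s\le\sum_iw_ib_i$. Thus, whenever the cell has at least
$s$ visits,
\begin{equation}\label{eq:ideal}
\sum_{i\le s}w_i(Z_i+b_i)\ge Q^\star_{n,k}(x,a)-\eta_n .
\end{equation}

\paragraph{Induction.}
Put $e_n=\sum_{j=n}^{H-1}\eta_j$. Suppose that
$V^t_{n+1,k}\ge V^\star_{n+1,k}-e_{n+1}$ for all $t$ and $k$, as is true for
$n=H-1$. Then the $i$th target of a cell at step $n$ is at least
$Z_i+b_i-e_{n+1}$. Lemma~\ref{lem:cell}(a) and \eqref{eq:ideal} give
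$Q^t_{n,k}\ge Q^\star_{n,k}-e_n$ in visited cells. Unvisited cells hold $H$ and
satisfy this too. Maximizing over actions and clipping at $H$ gives the hypothesis
for $V^t_{n,k}$.

Passing from $k$ to any $h$ in its bin costs $H^2L\gamma$, by
Lemma~\ref{lem:round}(a). The total error $e_0+H^2L\gamma$ is at most
$7H^2L\gamma+2H^2\theta^2$ on a fine grid and $3H^3L\gamma$ on a coarse one. In
each case it is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<3H$, then $R_T\le3H^2$ and \eqref{eq:main} holds. Otherwise, work on the
event of Lemma~\ref{lem:opt}. Let $B_n$ be the sum of the bonuses used at step
$n$, and define
\[
g_n^t=\sum_{j=n}^{H-1}r_j^t,\qquad
D_n=\sum_{t=1}^T\big(Q^t(z_n^t)-g_n^t\big),\qquad D_H=0 .
\]
Play is greedy, so the target at step $n$ of episode $t$ is at most
$r_n^t+Q^t(z_{n+1}^t)$ plus its bonus, where $Q^t(z_H^t)=0$. The targets at step
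$n$ therefore sum to at most $\sum_tg_n^t+D_{n+1}+B_n$. Add
Lemma~\ref{lem:cell}(b) over the at most $KSA$ cells visited at that step:
\begin{equation}\label{eq:rec}
D_n\le HKSA+\Big(1+\frac1H\Big)(D_{n+1}+B_n)
+\frac1H\sum_t\big(g_n^t-Q^{T+1}(z_n^t)\big).
\end{equation}

No policy has expected return above $Q^\star$, and $g_0^t$ has conditional mean
$V^{\pi_t}_{0,0}(x_0)$. By \eqref{eq:azuma}, except with probability
$(H+1)e^{-2\iota}\le\delta$, each of the $H+1$ sums
\[
\sum_t\big(g_n^t-Q^\star_{n,h_n^t}(x_n^t,a_n^t)\big)\quad(0\le n<H),
\qquad\sum_t\big(g_0^t-V^{\pi_t}_{0,0}(x_0)\big)
\]
is at most $2H\sqrt{T\iota}$. With Lemma~\ref{lem:opt}, this bounds the last sum
in \eqref{eq:rec} by $\varepsilon T+2H\sqrt{T\iota}$. Moreover,
$\sum_{i\le s}i^{-1/2}\le2\sqrt s$ and Cauchy--Schwarz give
$B_n\le12\sqrt{H^3KSAT\iota}+LT\gamma$. Iterating \eqref{eq:rec} and using
$(1+1/H)^H\le e$, we find
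\[
D_0\le e\Big(H^2KSA+12\sqrt{H^5KSAT\iota}+HLT\gamma
+\varepsilon T+2H\sqrt{T\iota}\Big).
\]
Lemma~\ref{lem:opt} and greediness also give
$V^\star_{0,0}(x_0)\le Q^t(z_0^t)+\varepsilon$. Hence
$R_T\le\varepsilon T+D_0+2H\sqrt{T\iota}$. Since
$\varepsilon T=7\rho H^2LT\gamma+2H^2\sqrt T$, this proves \eqref{eq:main}.

For the width \eqref{eq:tuned} we have $\theta\le\kappa T^{-1/3}$, where
$\kappa=\Theta((H^2SA\lambda^2/L^2)^{1/3})$ does not depend on $T$. If
$T\ge\kappa^{12}$, the grid is fine. The last two terms of \eqref{eq:main} are
then $\tO(H^{8/3}(SAL/\lambda)^{1/3}T^{2/3})$, and the first grows as $T^{1/3}$ up
to logarithms. If $T<\kappa^{12}$, then $R_T\le H\kappa^{12}$, which is
independent of $T$. This proves \eqref{eq:rate} up to lower-order terms in $T$.
\end{proof}

\section{Lower Bound Construction (Theorem~\ref{thm:lower})}\label{app:lower}

\subsection{Hard instance family}

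Fix a smooth function $\Phi\ge0$, supported in $[-1,1]$ and equal to
$\phi(1+u^2)$ near $u=0$, where $\phi>0$. Scale it so that $\Phi+|\Phi''|\le1$.
Then $f=\max\{0,\Phi-\Phi''/2\}$ takes values in $[0,1]$, vanishes at $0$, and has
a finite Lipschitz constant $C_f$. Implied constants below depend only on $\Phi$
and $c$. For a large integer $m$, set
\begin{gather*}
\lambda=1,\quad\gamma=m,\quad\sigma=m^7,\quad\beta=m/\sigma^2,\quad
\ell=\lceil\beta^{-1}\log m\rceil,\quad N=m^{16},\\
H=3N,\quad T=H^7,\quad A=2,\quad S=m^{43},\quad\delta=m^{-600/c^2}.
\end{gather*}
Note that $\ell=o(\sigma^2)$, $(1-\beta)^\ell\le1/m$, $K=\tO(m^{15})\le H$ and
$\iota=\cO(\log m)$.

A state records the step and one of five labels: \textsf{idle}, \textsf{choice},
\textsf{test}, \textsf{win} or \textsf{safe}. Unreachable states bring the total
to $S$. The initial label is \textsf{idle}, and labels change only as follows.
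\begin{itemize}
\item On arrival at step $N$, the label becomes \textsf{choice} with probability
$1/m$.
\item From step $N$, \textsf{idle} moves to \textsf{test}. The label
\textsf{choice} moves to \textsf{test} under action~1 and to \textsf{safe} under
action~2.
\item From step $n=N+j$ at time $h$, where $1\le j\le\ell$, the label
\textsf{test} is left with probability $\beta$. Given that it is left, it becomes
\textsf{win} with probability $f((h-n)/\sigma)$ and \textsf{idle} otherwise.
\end{itemize}
In each of the last $N$ steps, \textsf{win} pays $1$ and \textsf{safe} pays
$\phi/2$. All other rewards are zero. Assumption~\ref{ass:lip} holds with
$L=2C_f\beta/\sigma=\Theta(m^{-20})$, and \eqref{eq:tuned} holds as well. The
three terms in \eqref{eq:three} are $\tO(m^{90})$, $\tO(m^{125})$ and
$\cO(m^{125})$.

\subsection{Proof of the lower bound}

We discard the event, of probability at most $\delta$, that a bin beyond the first
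$K$ is visited.

\paragraph{Step 1: Time is nearly uniform in a test cell.}
Let $p_n$ be the $\mathrm{Gamma}(n,1)$ density of $h_n$. It is unimodal, with
$p_n'(h)/p_n(h)=(n-1-h)/h$. By Stirling's formula, its maximum is
$\cO(n^{-1/2})$, and $p_n(h)=\Theta(n^{-1/2})$ for large $n$ and
$|h-n|\le\sqrt n$.

Condition on the earlier episodes and on a visit to a \textsf{test} cell with
$n=N+j$, $1\le j\le\ell$ and $|k-n|\le\sigma$. Survival in \textsf{test} is
independent of the clock. So the density of $h_n$ on the bin is proportional to
\[
\psi=p_n-m^{-1}(p_N\mathbf 1_I)*p_j ,
\]
where $I$ is the set of times at which the current policy plays action~2 at
\textsf{choice}. On the bin, $\psi\ge p_n/2=\Omega(N^{-1/2})$, and $p_n$ has
relative variation $\cO(m\sigma/N)=\cO(j^{-1/2})$. The density $p_j$ has total
variation $2\max p_j$, so the convolution is $\cO((Nj)^{-1/2})$-Lipschitz. Since
the bin has width $m$, the conditional density is $1+\cO(j^{-1/2})$ times the
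uniform one, whatever the policy.

\paragraph{Step 2: The bins diffuse too fast.}
Keep this conditioning, and let $J=k'-k\ge0$, where $k'$ is the next bin. If $h_n$
were uniform, we would have $\Pr(J\ge im)=m^{-1}(1-e^{-m})e^{-(i-1)m}$ for
$i\ge1$. This gives $\E J=1$, $\E J^2=m+o(1)$ and $\E J^3=\cO(m^2)$. By Step~1,
the true moments differ by factors $1+\cO(j^{-1/2})$. Hence
\[
\E(J-1)=\cO(j^{-1/2}),\qquad\E(J-1)^2=m+\cO(1+mj^{-1/2}),\qquad
\E|J-1|^3=\cO(m^2).
\]
Put $u=(k-n)/\sigma$ and $u'=(k'-n-1)/\sigma$. Taylor's theorem, together with
$\sqrt j\le\sigma$ and $m^2\le\sigma$, gives
$\E\,\Phi(u')=\Phi(u)+\frac\beta2\Phi''(u)+\cO(1/(\sigma\sqrt j))$. Also
$f((h_n-n)/\sigma)\ge\Phi(u)-\frac12\Phi''(u)-C_fm/\sigma$. Since $\beta^2$ and
$\beta m/\sigma$ are at most $\sigma^{-2}$, we obtain
\begin{equation}\label{eq:sub}
\E\Big[\beta f\Big(\frac{h_n-n}{\sigma}\Big)+(1-\beta)\Phi(u')\Big]
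\ge\Phi(u)-\cO\Big(\frac1{\sigma\sqrt j}\Big).
\end{equation}

\paragraph{Step 3: Action 1 is overvalued.}
In \textsf{win} and \textsf{safe} cells, and for action~2 at \textsf{choice}, the
remaining return is deterministic. By backward induction, the estimates there are
never below that return. All other estimates are nonnegative. For
$1\le j\le\ell+1$, define
\[
F_j(k)=N\Big[\Phi\Big(\frac{k-N-j}{\sigma}\Big)-(1-\beta)^{\ell+1-j}\Big].
\]
If $j=\ell+1$ or $|k-N-j|>\sigma$, then $F_j(k)\le0$, so it is a lower bound on
the \textsf{test} estimates at step $N+j$ in bin $k$.

At a visit to one of the cells of Step~1, let $Z$ be $N$, $0$ or $F_{j+1}(k')$,
according as the next label is \textsf{win}, \textsf{idle} or \textsf{test}. By
\eqref{eq:sub}, its conditional mean is at least
$F_j(k)-\cO(N/(\sigma\sqrt j))$. For action~1 at \textsf{choice}, let
$Z=F_1(k')$. Since $\E|k'-k|\le m+1$, its conditional mean is at least
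$N[\Phi((k-N)/\sigma)-o(1)]$.

Apply \eqref{eq:azuma} along the visits to each of these cells, as in the proof of
Lemma~\ref{lem:opt}. After $s$ visits, the weighted average of the $Z$'s falls
more than $b_s$ below that of their conditional means with probability at most
$e^{-c^2\iota/4}\le m^{-150}$. There are $\cO(HKT)=\cO(m^{144})$ pairs of a
reachable cell and a count $s$. So with probability $1-o(1)$ the bonus covers the
noise in all of them. Backward induction with Lemma~\ref{lem:cell}(a) then gives
\[
V^t_{N+j,k}(\textsf{test})\ge F_j(k)
-\cO\Big(\sum_{i=j}^{\ell}\frac{N}{\sigma\sqrt i}\Big).
\]
The sum is $\cO(N\sqrt\ell/\sigma)=o(N)$. One further step yields, uniformly in
$t$ and $k$,
\begin{equation}\label{eq:over}
Q^t_{N,k}(\textsf{choice},1)\ge N\big[\Phi((k-N)/\sigma)-o(1)\big].
\end{equation}

\paragraph{Step 4: Counting mistakes.}
Fix $u_0>0$ such that $C_fu_0\le\phi/8$ and $\Phi\ge\phi$ on $[-2u_0,2u_0]$. Call
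an episode \emph{critical} if it reaches \textsf{choice} with
$|h_N-N|\le u_0\sigma$. Episodes are critical independently, each with probability
$\Theta(\sigma/(m\sqrt N))=\Theta(m^{-2})$. So $\Omega(T/m^2)$ of them are
critical, with probability $1-o(1)$.

At a critical decision, action~2 is worth $N\phi/2$. Given $h_N$, we have
$\E|h_{N+j}-N-j|\le u_0\sigma+\sqrt\ell$ for $j\le\ell$. As $f(0)=0$, action~1 is
worth at most $NC_f(u_0+\sqrt\ell/\sigma)\le N\phi/4$. Yet its estimate is at
least $3N\phi/4$, by \eqref{eq:over}.

Consider the episodes that play action~2 at \textsf{choice}. From step $N$ onward
they use at most $2K$ cells per step, and no other episode uses these cells. The
recursion \eqref{eq:rec} therefore holds for $n\ge N$ with all sums restricted to
these episodes and with $2K$ in place of $KSA$. Its last sum is nonpositive, by
Step~3. Hence the restricted $D_N$ is
$\cO(H^2K+\sqrt{H^5KT\iota}+HLT\gamma)=\cO(T)$. Every summand of this $D_N$ is
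nonnegative. By greediness, a critical episode contributes at least
$3N\phi/4-N\phi/2$. So only $\cO(T/N)$ critical episodes play action~2, and
$\Omega(T/m^2)$ play action~1.

Let $\mu_t$ be the probability, given the earlier episodes, that episode $t$ is
critical and plays action~1. By Azuma--Hoeffding, with probability $1-o(1)$,
\[
\sum_t\mu_t\ge\Omega(T/m^2)-\cO(\sqrt{T\log m})=\Omega(T/m^2).
\]
The regret of episode $t$ is at least $\mu_tN\phi/4$. Therefore
$R_T=\Omega(NT/m^2)=\Omega(m^{126})$. \qed

\end{document}
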